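\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{claim}{Claim}

\title{Differentially Private Euclidean Distance Approximation\\
Without a Shared Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the private distance sketches of Kenthapadi et al.\ (Journal of Privacy and
Confidentiality 2013) and Stausholm (PODS 2021), all parties apply the same random
projection and then add noise. We ask what accuracy remains possible when no random
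projection is shared, or when the inputs may depend on it. For vectors in $\R^d$ of norm
at most $R$, a shared projection gives additive error $O(R/\eps)$ for the squared distance.
Without one, we prove that the optimal error under \emph{pure} $\eps$-differential privacy
is $\Theta(\min\{R^2,R/\eps+\sqrt d/\eps^2\})$, among all sketches, linear or not. With
$\ell$ shared random bits, error below a small constant fraction of $R^2$ becomes possible
at $R=\Theta(\lceil d/2^\ell\rceil^{1/4}/\eps)$.

\emph{Approximate} differential privacy behaves very differently. We give a fixed
nonlinear map which, followed by Gaussian noise, has error
$O(R^{3/2}\sqrt{\ln d\,\ln(1/\delta)}/\eps)$ with no shared randomness. For
$\delta=1/\mathrm{poly}(d)$, the norm needed for an accurate estimate thus drops from
polynomial to polylogarithmic in $d$. We show that this norm is optimal up to a factor
$O(\ln^2 d)$ for all small $\delta$. In particular, the point where Laplacian noise
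catches up with Gaussian noise moves to $\ln(1/\delta)=\eps d^{1/4}$, up to a factor
$O(\ln d)$ in either direction.
\end{abstract}

\section{Introduction}
The Johnson-Lindenstrauss Lemma \cite{JL84} lets two parties compare vectors
$x,y\in\R^d$ without meeting. Both multiply their vector by the same random $k\times d$
matrix $S$, and $\Vert Sx-Sy\Vert_2^2$ approximates $\Vert x-y\Vert_2^2$. If the vectors
are sensitive, the parties can publish $Sx+\eta$ and $Sy+\mu$ instead, where the noise
$\eta,\mu$ is chosen to give differential privacy \cite{KKMM13,S21}. The projection then
improves accuracy as well as size, since noise enters only $k$ coordinates. The resulting
error does not depend on $d$.

Stausholm \cite{S21} argues that \emph{privacy} should hold for the matrix that is
actually published, rather than for most matrices, and achieves this with sparse
projections. The \emph{accuracy} of these sketches still holds only on average over $S$.
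Once $S$ is fixed, two vectors whose difference lies in its kernel look identical. The
parties must therefore agree on a random matrix, and their data must remain independent of
it, although the matrix is public and sketches may be made long after it is drawn.

We remove this assumption. Each party may use its own coins and any fixed public objects,
and the estimate must be accurate for every pair of inputs. We ask: \emph{How much accuracy
is lost without the shared projection?} and \emph{Does the loss depend on the choice
between pure and approximate privacy?}

\subsection{Private Sketches With a Shared Projection}
As in \cite{KKMM13,S21}, two inputs are neighbors if their $\ell_1$-distance is at most $1$.
We write SJLT for the Sparser JL Transform of Kane \& Nelson \cite{KN14}, which has $s$
entries $\pm1/\sqrt s$ in each column. For $s=1$ it is the CountSketch matrix \cite{CCF02}.

\begin{theorem}[\cite{S21}]\label{thm:shared}
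Let $S$ be a $k\times d$ SJLT of sparsity $s$, and let $\eta,\mu\sim\Lap(\sqrt s/\eps)^k$.
The sketch $Sx+\eta$ is $\eps$-differentially private for every value of $S$, and
\begin{equation}\label{eq:est}
\hat E:=\Vert (Sx+\eta)-(Sy+\mu)\Vert_2^2-2k\E[\eta_1^2]
\end{equation}
has mean $\Vert x-y\Vert_2^2$ and variance at most
$\frac2k\Vert x-y\Vert_2^4+O\big(\frac{s}{\eps^2}\Vert x-y\Vert_2^2+\frac{s^2}{\eps^4}k\big)$.
\end{theorem}

\begin{note}\label{note:shared}
For inputs of norm at most $R\ge1/\eps$, the choice $s=1$, $k=\lceil\eps^2R^2\rceil$ gives
error $O(R/\eps)$. This is optimal even under approximate privacy
(Lemma~\ref{lem:twopoint}). We will also use the analysis in \cite{S21} for a fixed matrix
$S$. In that case $\hat E$ has mean $\Vert S(x-y)\Vert_2^2$ and variance
$O(s\eps^{-2}\Vert S(x-y)\Vert_2^2+s^2\eps^{-4}k)$.
\end{note}

\subsection{New Contributions}
Throughout, $d\ge2$ and $0<\eps\le1$. Let $\Err_{\ell,\delta}(R)$ be the least additive
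error with which $\Vert x-y\Vert_2^2$ can be estimated, with probability $9/10$, from two
$(\eps,\delta)$-differentially private sketches of vectors of norm at most $R$, when the
parties share $\ell$ random bits (Definition~\ref{def:protocol}). Error $4R^2$ is trivial.
We fix a constant $\alpha\in(0,\alpha_0]$, where $\alpha_0$ is the absolute constant of
Lemma~\ref{lem:lower}, and define the \emph{critical radius}
\[
R^*_{\ell,\delta}:=\inf\{R>0:\ \Err_{\ell,\delta}(R)\le\alpha R^2\}.
\]
Constants in bounds on $R^*$ may depend on $\alpha$. With a shared projection the critical
radius is $\Theta(1/\eps)$. We prove two main theorems.

\begin{theorem}[Pure privacy]\label{thm:pure}
For all $R>0$ and all integers $\ell\ge0$:
\begin{enumerate}
\item $\displaystyle \Err_{0,0}(R)=\Theta\Big(\min\Big\{R^2,\ \frac R\eps+\frac{\sqrt d}{\eps^2}\Big\}\Big)$.
\item $R^*_{\ell,0}=\Theta\big(\lceil d/2^\ell\rceil^{1/4}/\eps\big)$.
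\end{enumerate}
\end{theorem}

\begin{theorem}[Approximate privacy]\label{thm:approx}
Let $R>0$ and $0<\delta\le1/2$. In items 2 and 3 assume also that
$\delta\le(\eps/(d+1))^4$.
\begin{enumerate}
\item $\Err_{0,\delta}(R)=O\big(R^{3/2}\sqrt{\ln d\,\ln(1/\delta)}\,/\eps\big)$.
\item $\displaystyle
\Omega\Big(\min\Big\{\frac{d^{1/4}}{\eps},\frac{\ln(1/\delta)}{\eps^2\ln d}\Big\}\Big)
\le R^*_{0,\delta}\le
O\Big(\min\Big\{\frac{d^{1/4}}{\eps},\frac{\ln(1/\delta)\ln d}{\eps^2}\Big\}\Big)$.
\item $\Err_{0,\delta}(R)=\Omega\big(\min\{R^2,\ (R/\eps)^{4/3},\ \sqrt d/\eps^2\}\big)$.
\end{enumerate}
\end{theorem}

We point out three consequences.
\begin{itemize}
\item Under pure privacy and without shared randomness, no sketch improves on adding
Laplacian noise to all $d$ coordinates, beyond a constant factor or the trivial estimate.
This also holds for $(1\pm\alpha)$-approximation on all of $\R^d$
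(Corollary~\ref{cor:mult}).
\item Approximate privacy avoids the polynomial dependence on $d$. For $\eps=1$ and
$\delta=1/\mathrm{poly}(d)$, the critical radius is $O(\ln^2d)$, against $\Theta(d^{1/4})$
for $\delta=0$. With a shared projection there is no such gap.
\item The gain needs a new kind of sketch. No choice of matrices in the Gaussian sketches
of \cite{KKMM13,S21} achieves it (Note~\ref{note:linear}).
\end{itemize}
We do not determine the growth of the error above the critical radius under approximate
privacy. For large $d$, the exponent of $R$ lies between $4/3$ and $3/2$.

Section~\ref{sec:tech} contains the general lemmas behind the lower bounds. We prove
Theorem~\ref{thm:pure} in Section~\ref{sec:pure} and Theorem~\ref{thm:approx} in
Section~\ref{sec:approx}, and compare the settings in Section~\ref{sec:compare}.

\section{Related Work}
\subsection{Differentially Private Projections}
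Kenthapadi et al.\ \cite{KKMM13} combine a public Gaussian matrix with Gaussian noise.
Stausholm \cite{S21} treats fast and sparse matrices and Laplacian noise, and Li \& Li
\cite{LL23} study further projections and their signs. Blocki et al.\ \cite{BBDS12} obtain
privacy from a secret matrix. In all these works the vectors being compared pass through
one random matrix that is independent of them. Even without privacy, linear sketches fail
on inputs chosen adaptively \cite{HW13,CS26}.

\subsection{Shared and Private Randomness}
With simultaneous messages, testing equality of $n$-bit strings takes $O(1)$ bits with
shared coins and $\Omega(\sqrt n)$ bits without \cite{NS96,BK97}. Chakrabarti et al.\
\cite{CSWY01} prove an information-cost version, and Bavarian et al.\ \cite{BGI15} study
imperfectly shared coins. Our Lemma~\ref{lem:coupling} is a form of this square-root
barrier. Shared coins also help in locally private distribution testing, where many users
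hold one sample each \cite{ACFST21}. Acharya et al.\ \cite{ACHST20} find the dependence on
the seed length for such tests, and Section~\ref{sec:seed} adapts their domain compression
idea.

\subsection{Lower Bounds}
McGregor et al.\ \cite{MMPRTV10} show that two-party private estimation of the Hamming
distance of $n$-bit strings has error $\tilde\Omega(\sqrt n)$ for constant $\eps$, even with
interaction. There $R=\sqrt n$, so this corresponds to our term $R/\eps$. By
Note~\ref{note:shared}, no bound that allows a shared projection can grow with $d$ for
fixed $R$. Recent minimax bounds for vertically partitioned private data
\cite{ACC26,MYHN26} concern population parameters of i.i.d.\ records, whereas our inputs
are worst-case. Hardt \& Talwar \cite{HT10} and De \cite{De12} separate pure from
approximate privacy for a curator answering many queries. Our separation concerns the
estimation of a single number.

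\section{Preliminaries}
\subsection{Notation}
Let $B_R=\{x\in\R^d:\Vert x\Vert_2\le R\}$. A vector is $m$-sparse if it has at most $m$
nonzero entries. The map $\clip_h$ moves each entry to the nearest point of $[-h,h]$. For
matrices, $\Vert\cdot\Vert$ is the operator norm and $\Vert\cdot\Vert_F$ the Frobenius
norm. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. The letters $c$ and $C$
denote positive absolute constants.

\subsection{Differential Privacy}
\begin{definition}
A mechanism $\mathcal M$ on $B_R$ is $(\eps,\delta)$-differentially private if
$\Pr[\mathcal M(x)\in W]\le e^\eps\Pr[\mathcal M(x')\in W]+\delta$ for all events $W$ and all
$x,x'\in B_R$ with $\Vert x-x'\Vert_1\le1$. Privacy is \emph{pure} if $\delta=0$.
\end{definition}

We use three standard facts \cite{DR14}. Suppose that a map, linear or not, changes by at
most $\Delta_p$ in $\ell_p$-norm between neighbors. Adding $\Lap(\Delta_1/\eps)$ noise to
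each entry gives pure privacy. Adding $\mathcal N(0,\sigma^2)$ noise with
$\sigma>\Delta_2\eps^{-1}\sqrt{2\ln(1.25/\delta)}$ gives $(\eps,\delta)$-privacy. Finally,
if $\Vert x-x'\Vert_1\le t$ for an integer $t\le1/\eps$, then group privacy along the
segment from $x$ to $x'$ gives
\begin{equation}\label{eq:group}
\Pr[\mathcal M(x)\in W]\le e^{t\eps}\Pr[\mathcal M(x')\in W]+2t\delta .
\end{equation}

\subsection{Sketching Protocols}
\begin{definition}\label{def:protocol}
In a \emph{protocol with $\ell$ shared bits}, a public seed $\omega$ is uniform on $[N]$,
where $N=2^\ell$. Alice computes a sketch from $(x,\omega)$ and Bob computes one from
$(y,\omega)$, using independent private coins. A referee computes $\hat E$ from $\omega$
and the two sketches. The protocol is $(\eps,\delta)$-private if both sketches are, for
every $\omega$. It has \emph{error} $\Gamma$ on $B_R$ if
\[
\Pr\big[\,|\hat E-\Vert x-y\Vert_2^2|\le\Gamma\,\big]\ge 9/10\qquad\text{for all }x,y\in B_R .
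\]
$\Err_{\ell,\delta}(R)$ is the infimum of $\Gamma$ over $(\eps,\delta)$-private protocols.
\end{definition}

There is no restriction on the size or form of the sketches. The case $\ell=0$ also covers
inputs chosen after seeing a seed of any length. If a protocol succeeds against such
inputs, then some fixed value of the seed works for all inputs.

\begin{note}\label{note:monotone}
$\Err_{\ell,\delta}(R)$ is nondecreasing in $R$. Moreover $\Err_{\ell,\delta}(R)/R^2$ is
nonincreasing, because the parties may shrink their inputs by a common factor, and
shrinking maps neighbors to neighbors.
\end{note}

\section{Technical Results}\label{sec:tech}
Our lower bounds compare the information that a private sketch can carry with the
information that an accurate sketch must carry. The main hard inputs have many small
entries, so neighbors may differ in many coordinates at once. The first lemma makes use of
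this.

\begin{lemma}\label{lem:info}
Let $g\ge1$ be an integer and $0<\eps\le1$. Let $\mathcal M$ be a mechanism on $\{\pm1\}^n$
that satisfies the $(\eps,\delta)$-privacy inequality for all pairs at Hamming distance at
most $g$. If $\delta\le\eps^2(n+1)^{-g-1}$, then for uniform $u$,
\[
I(u;\mathcal M(u))=O(1+\eps^2n/g^2).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:info}.\end{proof}

The case $g=1$, $\delta=0$ is due to \cite{MMPRTV10}. Some strong condition on $\delta$ is
necessary, as the Gaussian mechanism reveals $\Theta(\eps^2n/(g\ln(1/\delta)))$ nats. The
difference between $g$ and $g^2$ is the source of our separation.

\begin{lemma}\label{lem:coupling}
Let $5/\sqrt n\le\gamma\le1/2560$. Suppose that a protocol with $N$ seeds estimates
$\langle u,v\rangle$ within $\gamma n$ with probability at least $0.85$, for all
$u,v\in\{\pm1\}^n$. Suppose also that, for every seed, each sketch has mutual information
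at most $I_0$ with a uniform input. Then $I_0\ge c\,\gamma^{-1}\sqrt{n/N}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:coupling}.\end{proof}

We also need the usual two-point bound, which holds for any amount of shared randomness.

\begin{lemma}\label{lem:twopoint}
If $\delta\le\eps/4$, then $\Err_{\ell,\delta}(R)\ge\frac14\min\{R^2,R/\eps\}$.
\end{lemma}
\begin{proof}
Let $\Delta=\min\{R,\lfloor1/\eps\rfloor\}$, $x=Re_1$, $x'=(R-\Delta)e_1$ and $y=0$. The
two squared distances differ by at least $R\Delta\ge\frac12\min\{R^2,R/\eps\}$. If the
error were below half of this, some event would have probability at least $0.9$ under $x$
and at most $0.1$ under $x'$. Then \eqref{eq:group} would give $0.9\le e/10+1/2$, which is
false.
\end{proof}

\begin{lemma}\label{lem:lower}
There is an absolute constant $\alpha_0\in(0,1/4)$ with the following property. Let
$N=2^\ell\le n\le d$, let $\rho=(n/N)^{1/4}/\eps$, and suppose that
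$\delta\le\eps^2(n+1)^{-2-\eps(nN)^{1/4}}$. Then
$\Err_{\ell,\delta}(R)>\alpha_0\min\{R,\rho\}^2$ for all $R>0$. In particular,
$R^*_{\ell,\delta}\ge\rho$.
\end{lemma}
\begin{proof}
By Note~\ref{note:monotone} it is enough to consider $R=\rho$. Assume first that
$n\ge256$. Put $h=\rho/\sqrt n=(nN)^{-1/4}/\eps$. For $u,v\in\{\pm1\}^n$, run the protocol
on $x=hu$ and $y=hv$, padded with zeros. We claim that each sketch carries information
\begin{equation}\label{eq:infobound}
O(1+\eps^2nh^2)=O\big(\sqrt{n/N}\big).
\end{equation}
If $2h\le1$, apply Lemma~\ref{lem:info} with $g=\lfloor1/(2h)\rfloor$, which satisfies
$1/(4h)\le g\le\eps(nN)^{1/4}$. If $2h>1$, let $t=\lceil2h\rceil$, so that $2\le t\le4h$ and
$t\eps\le4n^{-1/4}\le1$. By \eqref{eq:group}, the sketch is $(t\eps,2t\delta)$-private for a
change of one bit. Since $2t\delta\le(t\eps)^2(n+1)^{-2}$, Lemma~\ref{lem:info} applies with
$g=1$. In both cases we get \eqref{eq:infobound}.

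We have $\Vert x-y\Vert_2^2=2\rho^2-2h^2\langle u,v\rangle$. Hence error $\gamma\rho^2$
yields an estimate of $\langle u,v\rangle$ within $\gamma n$. For a small enough absolute
constant $\gamma$ and all $n\ge n_0:=25/\gamma^2$, this contradicts
Lemma~\ref{lem:coupling} and \eqref{eq:infobound}. For $n<n_0$, Lemma~\ref{lem:twopoint}
gives error at least $\rho/(4\eps)\ge\rho^2/(4n_0^{1/4})$. Any
$\alpha_0<\min\{\gamma,n_0^{-1/4}/4\}$ will do.
\end{proof}

\begin{note}\label{note:linear}
Consider a sketch $(S,Sx+\eta)$, where $S$ is fixed or privately drawn, and $\eta$ is
Gaussian with $\sigma$ at least $1/\eps$ times the largest column norm of $S$. Given $S$,
its information about $x=hu$ is at most $\E\Vert Sx\Vert_2^2/(2\sigma^2)\le\eps^2nh^2/2$.
So \eqref{eq:infobound} holds whatever $\delta$ is. For $d\ge n_0$, such sketches need
$R\ge d^{1/4}/\eps$ to achieve error $\alpha_0R^2$ without shared randomness.
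\end{note}

\section{Pure Differential Privacy}\label{sec:pure}
We give two versions of the private SJLT. In the first, each party draws its own matrix. In
the second, the seed selects a matrix from a short fixed list.

\subsection{Private SJLT With Independent Matrices}
Alice draws an SJLT $S$ with $s=1$ and $k=\lceil\eps^2R^2\rceil$. That is, each coordinate
$j$ receives an independent uniform bucket $b(j)\in[k]$ and sign $\varphi(j)$. She
publishes
\[
S,\qquad Sx+\eta,\qquad \nu_x:=\Vert x\Vert_2^2+\Lap(4R/\eps),
\qquad\text{where }\eta\sim\Lap(2/\eps)^k .
\]
Bob does the same independently. The referee computes $\hat x=S^\top(Sx+\eta)$, computes
$\hat y$ likewise, and outputs $\hat E_{ind}:=\nu_x+\nu_y-2\langle\hat x,\hat y\rangle$.

\begin{lemma}\label{lem:indep}
The sketch is $\eps$-differentially private on $B_R$. The estimator $\hat E_{ind}$ is
unbiased and has variance $O(R^2/\eps^2+d/\eps^4)$.
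\end{lemma}
\begin{proof}
The $\ell_1$-sensitivities of $Sx$ and $\Vert x\Vert_2^2$ are at most $1$ and $2R$, so each
release costs $\eps/2$. We have
\[
\hat x_j-x_j=\varphi(j)\Big(\eta_{b(j)}+\sum_{i\ne j:\ b(i)=b(j)}\varphi(i)x_i\Big).
\]
Thus $\E\hat x=x$. The covariance matrix $\Sigma_x$ of $\hat x$ has diagonal entries
$8/\eps^2+(\Vert x\Vert_2^2-x_j^2)/k$ and off-diagonal entries $x_ix_j/k$. So
$\Vert\Sigma_x\Vert\le8/\eps^2+2R^2/k\le10/\eps^2$. By independence,
$\langle\hat x,\hat y\rangle$ has mean $\langle x,y\rangle$ and variance
\[
y^\top\Sigma_xy+x^\top\Sigma_yx+\tr(\Sigma_x\Sigma_y)\le 20R^2/\eps^2+100d/\eps^4 .
\]
The two norms add variance $O(R^2/\eps^2)$.
\end{proof}

\subsection{Private Sparse Projections From a Short Seed}\label{sec:seed}
\begin{lemma}\label{lem:seed}
Let $\kappa\in(0,1)$ and $N\ge1$. For some $s=O(\kappa^{-2})$ and $k=s\lceil d/N\rceil$,
there are $k\times d$ matrices $S_1,\dots,S_N$, with $s$ entries $\pm1/\sqrt s$ in each
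column and zeros elsewhere, such that
\[
\frac1N\sum_{\omega=1}^N\big|\Vert S_\omega z\Vert_2^2-\Vert z\Vert_2^2\big|
\le\kappa\Vert z\Vert_2^2\qquad\text{for all }z\in\R^d .
\]
\end{lemma}
\begin{proof}
Let $G_1,\dots,G_N$ be $s\times N$ matrices with independent uniform entries
$\pm1/\sqrt s$. For $\xi\in\{\pm1\}^N$ put
$Q_\xi=\sum_\omega\xi_\omega(G_\omega^\top G_\omega-\mathrm{Id})$. For a fixed unit vector
$z\in\R^N$, the variable $s\,z^\top Q_\xi z$ is a sum of $sN$ independent centered
variables of bounded subexponential norm. Bernstein's inequality gives
$\Pr[|z^\top Q_\xi z|>\kappa N/2]\le2e^{-c\kappa^2sN}$. Take a union bound over all $\xi$
and over a $\frac14$-net of the sphere of size at most $9^N$. For $s\ge C/\kappa^2$, some
outcome then has $\Vert Q_\xi\Vert\le\kappa N$ for all $\xi$. Choosing $\xi$ to match the
signs of the summands proves the inequality for the matrices $G_\omega$ on $\R^N$.

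Now split the $d$ coordinates into blocks of length $N$, padding with zeros, and let
$S_\omega$ apply $G_\omega$ to each block. Summing over the blocks proves the lemma.
\end{proof}

\subsection{Summing Up}
\begin{proof}[Proof of Theorem~\ref{thm:pure}]
The upper bound in item 1 follows from Lemma~\ref{lem:indep}, Chebyshev's inequality and
the trivial estimate $0$. The lower bound follows from Lemma~\ref{lem:twopoint} and from
Lemma~\ref{lem:lower} with $n=d$ and $N=1$.

The lower bound in item 2 is Lemma~\ref{lem:lower} with $n=d$ if $N\le d$, and
Lemma~\ref{lem:twopoint} otherwise. For the upper bound, use \eqref{eq:est} with the matrix
$S_\omega$ of Lemma~\ref{lem:seed} for $\kappa=\alpha/80$. Every $S_\omega$ has
$\ell_1$-sensitivity $\sqrt s$, so the sketch is private. By Note~\ref{note:shared}, the
expected absolute error is at most $4\kappa R^2+O(\sqrt sR/\eps+s\sqrt k/\eps^2)$. This is
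below $\alpha R^2/10$ once $R$ is a large enough multiple of $\lceil d/N\rceil^{1/4}/\eps$.
Markov's inequality completes the proof.
\end{proof}

\begin{corollary}\label{cor:mult}
Let $0<\alpha\le\alpha_0/8$. Consider $\eps$-differentially private protocols on $\R^d$
without shared randomness such that, for all $x,y$,
$|\hat E-\Vert x-y\Vert_2^2|\le\alpha\Vert x-y\Vert_2^2+\Gamma$ with probability $9/10$. The
optimal $\Gamma$ is $\Theta((\sqrt d+1/\alpha)/\eps^2)$, with absolute constants.
\end{corollary}
\begin{proof}
With the identity matrix, \eqref{eq:est} has error $O(\Vert x-y\Vert_2/\eps+\sqrt d/\eps^2)$,
and the upper bound follows by the AM-GM inequality. Conversely,
$4\alpha R^2+\Gamma\ge\Err_{0,0}(R)$ for every $R$. Apply Lemma~\ref{lem:lower} at
$R=d^{1/4}/\eps$ and Lemma~\ref{lem:twopoint} at $R=1/(32\alpha\eps)$.
\end{proof}

\section{Approximate Differential Privacy}\label{sec:approx}
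To explain the construction, consider vectors whose nonzero entries have size about $h$.
They are about $R^2/h^2$-sparse, so one fixed matrix with roughly $R^2/h^2$ rows preserves
all their distances. For small $h$ this is many rows. However, two such neighbors satisfy
\[
\Vert x-x'\Vert_2^2\le\Vert x-x'\Vert_1\Vert x-x'\Vert_\infty=O(h),
\]
so Gaussian noise of variance proportional to $h$ is enough. The error caused by the noise
is proportional to $\sqrt{R^2/h^2}\cdot h=R$, for every $h$.

We split a general vector into layers of this kind. The remaining difficulty is the inner
product between two \emph{different} layers, where one has many entries and the other needs
much noise. For these products we encode the two layers differently.

\subsection{Description of the (non-private) Layered Encoding}
Let $L=\lceil\frac12\log_2d\rceil$. For $0\le i\le L$ put $h_i=2^{i-L}R$,
$\bar h_i=\min\{h_i,1\}$ and $m_i=4R^2/h_i^2$. The \emph{layers} of $x\in B_R$ are
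\[
x^{(0)}=\clip_{h_0}(x),\qquad x^{(i)}=\clip_{h_i}(x)-\clip_{h_{i-1}}(x)\quad(1\le i\le L).
\]
They sum to $x$.

\begin{lemma}\label{lem:layers}
Let $x,x'\in B_R$.
\begin{enumerate}
\item $x^{(i)}$ is $m_i$-sparse, $\Vert x^{(i)}\Vert_\infty\le h_i$ and $\Vert x^{(i)}\Vert_2\le R$.
\item $\sum_ih_i\Vert x^{(i)}\Vert_1\le3R^2$.
\item If $x$ and $x'$ are neighbors, then $\sum_i\Vert x^{(i)}-x'^{(i)}\Vert_2^2/\bar h_i\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each layer applies a nondecreasing odd function to every entry, and these functions sum to
the identity on $[-R,R]$. Hence, for each coordinate $l$,
\[
\textstyle\sum_i|x_l^{(i)}|=|x_l|\qquad\text{and}\qquad
\sum_i|x_l^{(i)}-x_l'^{(i)}|=|x_l-x_l'| .
\]
For $i\ge1$, $x_l^{(i)}\ne0$ implies $h_i<2|x_l|$. Also $dh_0^2\le R^2$. These facts give
item 1. In item 2, layer $0$ contributes at most $dh_0^2\le R^2$, and the other layers
contribute at most $\sum_l2x_l^2\le2R^2$. For item 3, use
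$\Vert x^{(i)}-x'^{(i)}\Vert_\infty\le2\bar h_i$ and
$\sum_i\Vert x^{(i)}-x'^{(i)}\Vert_1\le1$.
\end{proof}

The next lemma encodes a sparse vector $y$ so that a linear map recovers every entry with
small error. The code $w(y)$ is a dual certificate in the style of Cand\`es \& Tao
\cite{CT05}, and we find it by iterated soft thresholding, as in \cite{DDD04}. For privacy
we need it to be a Lipschitz function of $y$, including when the support of $y$ changes.

\begin{lemma}\label{lem:encode}
Let $m\ge1$ be an integer, $h>0$ and $0<\gamma\le1/4$. Let $\mathcal Y$ be the set of
$m$-sparse vectors in $[-h,h]^d$. There are $k\le\min\{d,C\gamma^{-2}m\ln d\}$, a
$k\times d$ matrix $S$ and a map $w:\mathcal Y\to\R^k$ such that
\begin{enumerate}
\item $\Vert Sz\Vert_2\le2\Vert z\Vert_2$ for every $2m$-sparse $z$;
\item $w(0)=0$ and $\Vert w(y)-w(y')\Vert_2\le2\Vert y-y'\Vert_2$ for all $y,y'\in\mathcal Y$;
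\item $\Vert S^\top w(y)-y\Vert_\infty\le2\gamma h$ for all $y\in\mathcal Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
There is a matrix with $O(\gamma^{-2}m\ln d)$ rows such that
$|\Vert Sz\Vert_2^2-\Vert z\Vert_2^2|\le\gamma\Vert z\Vert_2^2$ for all $6m$-sparse $z$
\cite[Theorem 9.2]{FR13}. If this number of rows exceeds $d$, take the identity instead.
Item 1 follows. With $Q=\mathrm{Id}-S^\top S$ we also have
\begin{equation}\label{eq:rip}
\Vert(Qz)_T\Vert_2\le\gamma\Vert z\Vert_2\qquad\text{whenever }|T\cup\operatorname{supp}z|\le6m .
\end{equation}
Let $\mathcal Z$ be the closed set of $m$-sparse vectors of norm at most $h\sqrt m$. For
$y\in\mathcal Y$ and $z\in\mathcal Z$ define
\[
G_y(z)=Q(y+z)-\clip_{2\gamma h}(Q(y+z)).
\]
By \eqref{eq:rip}, any $m$ or fewer entries of $Q(y+z)$ have norm at most
$2\gamma h\sqrt m$. So fewer than $m$ entries exceed $2\gamma h$ in absolute value, and
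$G_y(z)\in\mathcal Z$.

The map $\mathrm{id}-\clip_{2\gamma h}$ is $1$-Lipschitz in each entry. Apply
\eqref{eq:rip} to the $4m$-sparse vector $y+z-y'-z'$, with $T$ the union of the supports of
$G_y(z)$ and $G_{y'}(z')$. This gives
\[
\Vert G_y(z)-G_{y'}(z')\Vert_2\le\gamma\big(\Vert y-y'\Vert_2+\Vert z-z'\Vert_2\big).
\]
Hence $G_y$ is a contraction of $\mathcal Z$ and has a unique fixed point $z(y)$. Moreover
$z(0)=0$ and $\Vert z(y)-z(y')\Vert_2\le\frac13\Vert y-y'\Vert_2$.

Put $w(y)=S(y+z(y))$. Its Lipschitz constant is at most $\frac43\sqrt{1+\gamma}\le2$.
Finally,
\[
S^\top w(y)-y=z(y)-Q(y+z(y))=-\clip_{2\gamma h}\big(Q(y+z(y))\big),
\]
which proves item 3.
\end{proof}

\subsection{Private Layered Encoding}
Let $\sigma=14\eps^{-1}\sqrt{2\ln(1.25/\delta)}$, and let $\kappa\in(0,1/4]$ be a
parameter. For a pair $0\le j\le i\le L$, we write $t=i-j$ and $\gamma_t=\kappa\,2^{3t/4}$.
Call the pair \emph{active} if $\gamma_t\le1/4$. For each active pair, fix $S_{ij}$ and
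$w_{ij}$ from Lemma~\ref{lem:encode} with parameters $(m_j,h_j,\gamma_t)$, and let $k_{ij}$
be their output dimension. These objects are public and fixed once and for all.

The sketch of $x$ consists of $\nu_x=\Vert x\Vert_2^2+\mathcal N(0,4R^2\sigma^2)$ and, for
every active pair,
\[
A_{ij}(x)=S_{ij}x^{(i)}+\mathcal N(0,\sigma^2\bar h_i2^{t/8})^{k_{ij}},\qquad
D_{ij}(x)=w_{ij}(x^{(j)})+\mathcal N(0,\sigma^2\bar h_j2^{t/8})^{k_{ij}} .
\]
All noise is independent. The estimator is
\[
\hat E_{lay}:=\nu_x+\nu_y-2\sum_{\text{active }i\ge j}\langle A_{ij}(x),D_{ij}(y)\rangle
-2\sum_{\text{active }i>j}\langle D_{ij}(x),A_{ij}(y)\rangle .
\]

\begin{lemma}\label{lem:layered}
For all $x,y\in B_R$:
\begin{enumerate}
\item The sketch is $(\eps,\delta)$-differentially private.
\item $|\E[\hat E_{lay}]-\Vert x-y\Vert_2^2|=O(\kappa R^2)$.
\item $\Var[\hat E_{lay}]=O(\kappa^{-2}\sigma^4R^2\ln^2d)$.
\end{enumerate}
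\end{lemma}
\begin{proof}
1) Rescale each part of the sketch so that its noise has variance $\sigma^2$. Let $x,x'$ be
neighbors. Since $m_i\le m_j$, the vector $x^{(i)}-x'^{(i)}$ is $2m_j$-sparse. By
Lemmas~\ref{lem:encode} and~\ref{lem:layers}, the squared $\ell_2$-distance between the
noiseless sketches is at most
\[
1+4\sum_{j\le i}2^{-t/8}\left(\frac{\Vert x^{(i)}-x'^{(i)}\Vert_2^2}{\bar h_i}
+\frac{\Vert x^{(j)}-x'^{(j)}\Vert_2^2}{\bar h_j}\right)
\le1+16\sum_{t\ge0}2^{-t/8}<14^2 .
\]
So the sketch is an instance of the Gaussian mechanism.

2) Expand $\langle x,y\rangle=\sum_{i,j}\langle x^{(i)},y^{(j)}\rangle$, and consider a term
with $i\ge j$. If the pair is active, its estimate has bias
\[
|\langle x^{(i)},S_{ij}^\top w_{ij}(y^{(j)})-y^{(j)}\rangle|\le2\gamma_th_j\Vert x^{(i)}\Vert_1 .
\]
Otherwise the term is omitted, and its size is at most
$h_j\Vert x^{(i)}\Vert_1\le4\gamma_th_j\Vert x^{(i)}\Vert_1$. We have
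$\gamma_th_j=\kappa2^{-t/4}h_i$. By Lemma~\ref{lem:layers}, the total over $i\ge j$ is at
most $12\kappa R^2\sum_t2^{-t/4}=O(\kappa R^2)$. The terms with $i<j$ are symmetric.

3) The summands of $\hat E_{lay}$ are independent. For an active pair, the means of
$A_{ij}(x)$ and $D_{ij}(y)$ have norm at most $2R$. Therefore
\[
\Var\langle A_{ij}(x),D_{ij}(y)\rangle\le8R^2\sigma^22^{t/8}+k_{ij}\,\sigma^4h_ih_j2^{t/4}.
\]
Since $\gamma_t^{-2}\ge16$, the first term is at most $\kappa^{-2}\sigma^2R^22^{-11t/8}$.
For the second term, use $h_i=2^th_j$ and
$k_{ij}=O(\kappa^{-2}2^{-3t/2}R^2h_j^{-2}\ln d)$. As $\sigma\ge1$, both terms are
$O(\kappa^{-2}\sigma^4R^22^{-t/4}\ln d)$. Now sum over $t$ and over the $L+1=O(\ln d)$
values of $j$. The second sum in $\hat E_{lay}$ is symmetric, and the two norms add only
$8R^2\sigma^2$.
\end{proof}

\begin{note}
The layered sketch has $O(d\ln^2d)$ entries and is not linear. It uses projections to
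reduce noise, and it does not have the small size or the fast updates of
Theorem~\ref{thm:shared}.
\end{note}

\subsection{Summing Up}
\begin{proof}[Proof of Theorem~\ref{thm:approx}]
1) Let $\kappa=\sigma\sqrt{(\ln d)/R}$. If $\kappa\le1/4$, then by
Lemma~\ref{lem:layered} both the bias and the standard deviation are $O(\kappa R^2)$, and
we apply Chebyshev's inequality. If $\kappa>1/4$, the estimate $0$ has error
$O(\kappa R^2)$. Finally, $\kappa R^2=\sigma R^{3/2}\sqrt{\ln d}$.

2) The upper bound follows from item 1 and Theorem~\ref{thm:pure}. For the lower bound, put
\[
\Lambda=\frac{\ln(1/\delta)}{2\ln(d+1)}\ge2,\qquad n=\min\{d,\lfloor(\Lambda/\eps)^4\rfloor\}.
\]
Then $\delta=\sqrt\delta\cdot\sqrt\delta\le\eps^2(d+1)^{-2}(d+1)^{-\Lambda}$ and
$\eps n^{1/4}\le\Lambda$. So Lemma~\ref{lem:lower} applies with $N=1$ and
$\rho=n^{1/4}/\eps=\Omega(\min\{d^{1/4}/\eps,\Lambda/\eps^2\})$.

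3) We apply Lemmas~\ref{lem:info} and~\ref{lem:coupling} to sparse inputs. The details are
in Appendix~\ref{app:sparse}.
\end{proof}

\section{Comparison}\label{sec:compare}
The table lists the critical radius in each setting. Here $\tilde\Theta$ hides a factor
between $1/\ln d$ and $\ln d$, and $\delta\le(\eps/(d+1))^4$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & pure privacy & approximate privacy\\ \hline
shared projection & $\Theta(1/\eps)$ & $\Theta(1/\eps)$\\
no shared randomness & $\Theta(d^{1/4}/\eps)$ &
$\tilde\Theta\big(\min\{d^{1/4}/\eps,\ \ln(1/\delta)/\eps^2\}\big)$
\end{tabular}
\end{center}

For a shared SJLT, Stausholm \cite{S21} shows that Laplacian noise is preferable to
Gaussian noise once $\ln(1/\delta)$ exceeds the sparsity $s$, up to constants. That
threshold is independent of $d$. Without the shared matrix, the layered Gaussian sketch has
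a smaller critical radius than \emph{every} pure protocol when
\[
\ln(1/\delta)\le c_\alpha\,\eps d^{1/4}/\ln d ,
\]
where $c_\alpha>0$ depends only on $\alpha$. In the other direction, suppose that
$\ln(1/\delta)\ge\eps d^{1/4}\ln d$. Then Theorem~\ref{thm:approx}(2),
Note~\ref{note:monotone} and Lemma~\ref{lem:twopoint} give
$\Err_{0,\delta}(R)=\Theta(\Err_{0,0}(R))$ for every $R$, so approximate privacy gains only
a constant factor.

A party who needs pure privacy and a critical radius independent of $d$ must therefore use
$\log_2d-O(1)$ shared random bits that are independent of the data, and this many suffice.
A party who accepts $\delta=1/\mathrm{poly}(d)$ can drop the shared bits and keep the
dependence on $d$ polylogarithmic. For large $d$, the price is a critical radius
proportional to $\eps^{-2}$ instead of $\eps^{-1}$, and an error that grows at least as
$R^{4/3}$ instead of $R$.

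\appendix
\section{Omitted Proofs for Technical Lemmas}
\subsection{Proof of Lemma~\ref{lem:info}}\label{app:info}
Let $\nu$ be the uniform measure on $\{\pm1\}^n$. For a set $W$, let $W_r$ be the set of
points within Hamming distance $r$ of $W$. For a set $A$, let $\partial_A(u)$ be the number
of neighbors of $u$ outside $A$ if $u\in A$, and $0$ otherwise. Talagrand \cite{T93} proves
that
\[
\E_\nu\sqrt{\partial_A}\ge c\,v\sqrt{\ln(1/v)},\qquad v=\nu(A)(1-\nu(A)).
\]
When $A$ is the complement of $W$, the function $\partial_A$ is at most $n$ and vanishes
outside $W_1\setminus W$. Thus, with a different constant,
\begin{equation}\label{eq:iso}
\nu(W_1)\ge\nu(W)\Big(1+c\sqrt{\ln(1/\nu(W))/n}\Big)\qquad\text{if }0<\nu(W)\le1/2 .
\end{equation}
Put $s_0=C(1+\eps^2n/g^2)$ for a sufficiently large $C\ge8$.

\begin{claim}\label{claim:expand}
If $\nu(W)\le e^{-s_0}$, then $\nu(W_g)\ge e^{4\eps}\nu(W)$.
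\end{claim}
\begin{proof}
Suppose not. Then $W$ is nonempty, and $W,W_1,\dots,W_g$ all have measure at most
$e^{4-s_0}\le e^{-s_0/2}$. Applying \eqref{eq:iso} $g$ times gives
\[
\nu(W_g)/\nu(W)\ge1+cg\sqrt{s_0/(2n)}\ge1+c\sqrt{C/2}\,\eps\ge e^{4\eps},
\]
a contradiction.
\end{proof}

Let $P_u$ be the law of $a=\mathcal M(u)$, let $P=\E_{u\sim\nu}P_u$, and let
$f_a(u)=\frac{dP_u}{dP}(a)$. We may assume that $\E_\nu f_a=1$ for every $a$, and hence
that $f_a\le2^n$. Call $u$ \emph{good for $a$} if $f_a(u')\ge e^{-2\eps}f_a(u)$ for all $u'$
within distance $g$ of $u$.

For a fixed such pair $u,u'$, the event $Z=\{a:f_a(u)>e^{2\eps}f_a(u')\}$ satisfies
\[
P_u(Z)\le e^\eps P_{u'}(Z)+\delta\le e^{-\eps}P_u(Z)+\delta ,
\]
so $P_u(Z)\le2\delta/\eps$. There are at most $(n+1)^g$ choices of $u'$. Therefore, under
the joint law of $(u,a)$,
\begin{equation}\label{eq:bad}
\Pr[u\text{ is not good for }a]\le2\eps/(n+1).
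\end{equation}

Fix $a$ and $\lambda\ge e^{s_0}$, and let $W=\{u\text{ good for }a:f_a(u)>\lambda\}$.
Markov's inequality gives $\nu(W)\le e^{-s_0}$, and goodness gives
$W_g\subseteq\{e^{2\eps}f_a>\lambda\}$. By Claim~\ref{claim:expand},
\[
\nu(\text{good},\ f_a>\lambda)\le e^{-4\eps}\,\nu(e^{2\eps}f_a>\lambda).
\]
For $\psi\ge0$ we have
$\E_\nu[\psi\,1[\psi>\lambda]]=\int_0^\infty\nu(\psi>\max\{t,\lambda\})\,dt$. Applying this
to $f_a1[\text{good}]$ and to $e^{2\eps}f_a$ yields
\[
\E_\nu\big[f_a\,1[\text{good},\ f_a>\lambda]\big]
\le e^{-2\eps}\,\E_\nu\big[f_a\,1[f_a>e^{-2\eps}\lambda]\big].
\]
Let $T(s)=\Pr[\ln f_a(u)>s]$ under the joint law, and note that $T(s)=0$ for $s\ge n$.
Averaging the last inequality over $a\sim P$ and using \eqref{eq:bad}, we get
\[
T(s)\le e^{-2\eps}T(s-2\eps)+\frac{2\eps}{n+1}\,1[s<n]\qquad\text{for }s\ge s_0 .
\]
So the finite quantity $V=\int_{s_0}^\infty T(s)\,ds$ satisfies
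$V\le e^{-2\eps}(V+2\eps)+2\eps$, which gives $V\le4\eps/(1-e^{-2\eps})\le8$. We conclude
that $I(u;a)=\E\ln f_a(u)\le s_0+8$. \qed

\subsection{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}
We build correlated inputs by a random walk. At each step, correlation is added only in
directions that the referee is currently unable to notice. Perturbing in the directions
that a private-coin protocol sees least is an idea of \cite{ACT20}. Walks in adaptively
chosen subspaces appear in \cite{LM15}, and the analysis through multilinear extensions
follows \cite{CHHL18,RT19}.

\paragraph{Fractional inputs.}
For $p\in[-1,1]^n$, let Alice run the protocol on a vector $u$ of independent signs with
mean $p$. Let $f^\omega_p$ be the density of her sketch $a$ with respect to its law at
$p=0$. Define $g_q^\omega$ in the same way for Bob's sketch $b$. These densities are
multilinear in $p$ and $q$, respectively. On $\mathcal D=[-3/4,3/4]^n$ they take values in
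$[4^{-n},2^n]$. Hence we may differentiate under the integrals below, and the resulting
functions have bounded third derivatives on $\mathcal D$.

Let $\phi_\omega(a,b)\in[0,1]$ be the probability that the referee's estimate exceeds
$2\gamma n$. Let
\[
F(p,q)=\E_\omega\iint\phi_\omega(a,b)\,f^\omega_p(a)\,g_q^\omega(b),
\]
which is multilinear. The information in Alice's sketch at $p$ is
\[
\Psi_A(p):=I(u;a\mid\omega)=\E_\omega\Big[\E_u\!\int f_u^\omega\ln f_u^\omega-\int f_p^\omega\ln f_p^\omega\Big].
\]
Its first term is multilinear in $p$. Therefore
\[
\partial_j^2\Psi_A(p)=-J_j^A(p),\qquad\text{where }
J_j^A(p):=\E_\omega\int\frac{(\partial_jf_p^\omega)^2}{f_p^\omega}.
\]
Also $\Psi_A\ge0$ and $\Psi_A(0)\le I_0$. Define $\Psi_B$ and $J_j^B$ for Bob in the same
way.

\begin{claim}\label{claim:blind}
Let $p,q\in\mathcal D$, $U\subseteq[n]$ and
$H=(\partial_{p_j}\partial_{q_l}F(p,q))_{j,l\in U}$. There is an orthogonal projection
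$\Pi$ on $\R^U$ of rank at least $|U|-n/4$ such that
\[
|\tr(H\Pi)|\le21\sqrt{N/n}\,\sum_{j\in U}\big(J_j^A(p)+J_j^B(q)\big).
\]
\end{claim}
\begin{proof}
Write $J_A=\sum_{j\in U}J_j^A(p)$ and $J_B=\sum_{j\in U}J_j^B(q)$. Fix $\omega$, so that $a$
and $b$ are independent. Take an orthonormal basis $(e_r)$ of the span of the functions
$\partial_jf_p^\omega/f_p^\omega$, $j\in U$, in $L^2$ of the law of $a$. Let $X_\omega$ be
the matrix whose $j$th row lists the coefficients of the $j$th function. Define $(e'_r)$
and $Y_\omega$ likewise for Bob. Put
$(M_\omega)_{rr'}=\E[\phi_\omega(a,b)e_r(a)e'_{r'}(b)]$.

The products $e_r(a)e'_{r'}(b)$ are orthonormal, so $\Vert M_\omega\Vert_F\le1$ by Bessel's
inequality. Moreover,
\[
H=\frac1N\sum_\omega X_\omega M_\omega Y_\omega^\top=XMY^\top,
\]
where $X=N^{-1/2}[X_1\cdots X_N]$, $Y=N^{-1/2}[Y_1\cdots Y_N]$, and $M$ is block diagonal
with blocks $M_\omega$. We have $\Vert X\Vert_F^2=J_A$, $\Vert Y\Vert_F^2=J_B$ and
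$\Vert M\Vert_F^2\le N$.

Let $r=\lfloor n/12\rfloor$. By the singular value decomposition, any matrix $Z$ is the sum
of a matrix of rank at most $r$ and one of operator norm at most
$\Vert Z\Vert_F/\sqrt{r+1}$. Splitting the three factors in this way gives $H=H_0+H_1$ with
\[
\operatorname{rank}H_0\le3r\le n/4,\qquad \Vert H_1\Vert\le(12/n)^{3/2}\sqrt{NJ_AJ_B}.
\]
Let $\Pi$ project onto the kernel of $H_0$. Then
$|\tr(H\Pi)|\le n\Vert H_1\Vert\le42\sqrt{N/n}\sqrt{J_AJ_B}$, and the claim follows by the
AM-GM inequality.
\end{proof}

\paragraph{The walk.}
Let $\theta=2560\gamma\le1$. Starting from $p=q=0$, we take $m$ steps, and we put
$\tau=1/(160m)$. We will let $m\to\infty$ with $n$ and the protocol fixed. Asymptotic
notation in the rest of this proof refers to that limit.

In each step, let $U=\{j:|p_j|<1/2\text{ and }|q_j|<1/2\}$. Take $\Pi$ from
Claim~\ref{claim:blind} and put $K=\theta\Pi$. Draw independent uniform
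$\xi,\xi'\in\{\pm1\}^U$, and move the coordinates in $U$ by
\[
\Delta p=\sqrt\tau\,\xi,\qquad \Delta q=\sqrt\tau\,\big(K\xi+(\mathrm{Id}-K^2)^{1/2}\xi'\big).
\]
Given the past, both increments have mean zero and covariance $\tau\,\mathrm{Id}$ on $U$,
and their cross-covariance is $\tau K$. The set $U$ can only shrink. For large $m$, both
$p$ and $q$ stay in $\mathcal D$. At the end, round the final point $(\bar p,\bar q)$ to
$(u,v)$, independently in all $2n$ coordinates.

\paragraph{The referee hardly notices the walk.}
Since $\partial_{p_j}^2F=\partial_{q_j}^2F=0$, Taylor's theorem gives, conditionally on the
past,
\[
\E[\Delta F]=\tau\theta\tr(H\Pi)+O(\tau^{3/2}),\qquad
\E[\Delta\Psi_A]=-\frac\tau2\sum_{j\in U}J_j^A(p)+O(\tau^{3/2}),
\]
and similarly for $\Psi_B$. By Claim~\ref{claim:blind}, the potential
$F+42\theta\sqrt{N/n}\,(\Psi_A+\Psi_B)$ increases by at most $O(\tau^{3/2})$ per step in
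expectation. Summing over the steps gives
\begin{equation}\label{eq:drift}
\E F(\bar p,\bar q)-F(0,0)\le84\,\theta\sqrt{N/n}\;I_0+o(1).
\end{equation}

\paragraph{The walk creates a large inner product.}
We have $\E[\Vert\bar p\Vert_2^2+\Vert\bar q\Vert_2^2]\le n/80$, and each coordinate that
has left $U$ contributes at least $1/4$. By Markov's inequality, with probability at least
$0.9$ we have $|U|\ge n/2$ throughout. In that case every $\Pi$ has rank at least $n/4$,
and
\[
\sum_{\text{steps}}\tau\tr K\ge\frac{\theta n}{640}=4\gamma n .
\]
The difference $Z=\langle u,v\rangle-\sum_{\text{steps}}\tau\tr K$ is a sum of martingale
differences. A step contributes
$\langle\Delta p,q\rangle+\langle p,\Delta q\rangle+O(\tau)$, which has second moment at
most $\tau n+O(\tau^{3/2})$. The final rounding contributes variance at most $n$. Thus
$\E Z^2\le2n$ for large $m$, and $\Pr[|Z|\ge\gamma n]\le2/(\gamma^2n)\le0.08$. It follows
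that $\langle u,v\rangle>3\gamma n$ with probability at least $0.82$.

\paragraph{Conclusion.}
The walk is independent of the seed and of the coins of the protocol. So accuracy gives
$\E F(\bar p,\bar q)\ge0.82\cdot0.85>0.69$. For independent uniform inputs,
$\Pr[\langle u,v\rangle>\gamma n]\le1/(\gamma^2n)\le0.04$, so $F(0,0)\le0.19$. Letting
$m\to\infty$ in \eqref{eq:drift}, we obtain $84\cdot2560\,\gamma\sqrt{N/n}\;I_0\ge1/2$. \qed

\section{Omitted Proofs for Approximate Differential Privacy}\label{app:sparse}
We prove item 3 of Theorem~\ref{thm:approx}. Let $\gamma$ be a small absolute constant, and
let $n_1$ be a constant that is large in terms of $\gamma$. Put
\[
n=\min\{d,\lfloor(\eps R^2/25)^{4/3}\rfloor\}.
\]
If $n<\max\{n_1,\eps^{-4}\}$, then $d=O(\eps^{-4})$ or $R=O(\eps^{-2})$. The claimed bound
is then $O(\min\{R^2,\eps^{-4},\sqrt d/\eps^2\})$, and it follows from item 2 and
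Note~\ref{note:monotone}.

So assume $n\ge\max\{n_1,\eps^{-4}\}$, and put $\pi=n^{-1/4}/\eps\le1$. It is enough to rule
out error $\gamma\pi^2n/4=\gamma\sqrt n/(4\eps^2)$. Suppose that a protocol has this error.

Given $u\in\{\pm1\}^n$, Alice privately sets $x_j=u_j/2$ with probability $\pi$ and $x_j=0$
otherwise, independently for each $j$. She sketches $x$ if $x\in B_R$, and she sketches $0$
otherwise. Bob forms $y$ from $v$ in the same way.

\paragraph{Information.}
We use amplification by subsampling \cite{KLNRS11}. Fix $j$ and all entries of $x$ other
than $x_j$. Let $P_0,P_+,P_-$ be the probabilities of an event about the sketch when
$x_j=0,\frac12,-\frac12$. If the last two vectors are outside $B_R$, then $P_+=P_-$.
Otherwise all three vectors are in $B_R$ and are pairwise neighbors. In both cases
$P_+\le P_-+2\eps\min\{P_0,P_-\}+\delta$. Hence
\[
(1-\pi)P_0+\pi P_+\le(1+2\pi\eps)\big((1-\pi)P_0+\pi P_-\big)+\delta ,
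\]
and the same holds with the signs exchanged. As a function of $u$, the sketch is therefore
$(2n^{-1/4},\delta)$-private for a change of one bit. Since $\delta\le(n+1)^{-4}$,
Lemma~\ref{lem:info} with $g=1$ bounds its information by $O(\sqrt n)$.

\paragraph{Accuracy.}
We have $\E\Vert x\Vert_2^2=\pi n/4$ and $R^2\ge25\pi n$. So each party leaves $B_R$ with
probability at most $0.01$. The variable $\Vert x-y\Vert_2^2$ is a sum of independent terms
in $[0,1]$. Its mean is $\frac12(\pi n-\pi^2\langle u,v\rangle)$ and its variance is at most
$\pi n$. It deviates from its mean by more than $\gamma\pi^2n/4$ with probability at most
\[
\frac{16}{\gamma^2\pi^3n}\le\frac{16}{\gamma^2n^{1/4}}\le0.01 .
\]
Thus $(\pi n-2\hat E)/\pi^2$ is within $\gamma n$ of $\langle u,v\rangle$ with probability
at least $0.87$. Lemma~\ref{lem:coupling} now requires information at least
$c\sqrt n/\gamma$. For small enough $\gamma$, this contradicts the bound $O(\sqrt n)$. \qed

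\end{document}
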